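# The worst-case value of content for influence maximization in the stochastic user-centered model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information diffusion; Influence maximization; Social networks

## Abstract

In the user-centered models of Lagnier, Gaussier and Kawala, the probability that a user shares a content depends on what the content is about. We ask by what factor initial diffusers chosen for each content can outperform the best initial diffusers chosen without seeing it. For the stochastic model UC with fixed parameters, on directed networks of $N$ users and for contents of covering dimension $D$, we prove that this factor is $O(N^{D/2})$ if $D<2$ and $O(N/(\log N\log\log N))$ if $D=2$. It is always at most $N$. We then construct networks that reach the first two bounds, and order $N$ for every $D>2$, with a single initial diffuser. The construction requires that thematic interest has a positive weight and that two simultaneous exposures are more than twice as effective as one. Both parameter vectors they report for UC meet these conditions. Lastly, we show that the factor is bounded for the deterministic variants RUC and DRUC, and is $o(N)$ for any bond percolation whose edge probabilities are bounded away from zero.

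## 1. Introduction

Influence maximization consists in choosing a few initial diffusers so that a piece of information reaches as many users as possible. Lagnier, Gaussier and Kawala [1] argue that diffusion cannot be modeled properly without its content. They observe on blog data that similar contents have similar cascades, and they propose models in which a logistic function combines thematic interest, activity and social pressure.

This raises a quantitative question: how much can one gain by taking the content into account? We measure the *gain* as the ratio between two average audiences. The first is obtained by choosing the best initial diffusers for each content. The second is obtained by choosing the best initial diffusers once for all contents.

Two features of these models limit the gain:

- The parameters are fixed, so the content changes each sharing probability by at most a constant factor.
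- The content acts only through its cosine with user profiles, so every user reacts almost identically to similar contents.

We determine the worst-case gain for UC, the stochastic model of [1, Section 5.2]. It depends on the covering dimension $D$ of the set of contents through

$$
F_D(N)=\begin{cases}N^{D/2}&\text{if }0<D<2,\\[2pt] \dfrac{N}{\ln N\,\ln\ln N}&\text{if }D=2,\\[6pt] N&\text{if }D>2.\end{cases}
$$

More precisely:

(a) The gain is $O(F_D(N))$ for every network, distribution of contents and number of initial diffusers.

(b) If thematic interest has a positive weight and social pressure satisfies the superadditivity condition (P) of Section 5, some networks have gain $\Omega(F_D(N))$. They use one initial diffuser and a vocabulary of $O(\log N)$ terms.

The role of dimension two can be explained as follows. To tell apart two contents at distance $r$, a cascade must activate about $r^{-2}$ users. A user who is very influential for one content thus reaches about $r^{-2}$ users for a proportion $r^D$ of all contents. The sum of $r^{D-2}$ over dyadic scales converges exactly when $D>2$. When $D=2$, all scales count equally, and the cost of making no mistake at any of them produces the iterated logarithm.

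Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 prove (a) and (b). Section 6 considers other diffusion models, and Section 7 concludes.

## 2. Related work

Kempe et al. [2] studied influence maximization for the Independent Cascade (IC) and Linear Threshold models. Barbieri et al. [3] introduced topic-aware versions of both. In [1] and [3], the benefit of using the content is assessed experimentally.

The closest theoretical results concern robust influence maximization. Chen et al. [4] let each IC probability vary in an interval. They show that every fixed set of diffusers can lose a factor $\Omega(N/\log N)$ with intervals of width $\Theta(1/N)$, and that every randomized choice can lose $\Omega(\sqrt N/\log N)$ with intervals of width $\Theta(1/\sqrt N)$. There, edge probabilities may vanish with $N$, and the loss is not related to a dimension. Kalimeris et al. [5] consider IC probabilities given by a generalized linear model with a $D$-dimensional parameter, and show that influence is $N|\mathcal E|$-Lipschitz. This yields covers with on the order of $(N|\mathcal E|)^D$ cells, which do not improve on the trivial bound $N$ on the gain when $D\ge1$. We know of no earlier matching bounds on the gain as a function of the dimension.

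Our proofs borrow several ideas. Property 1(a) adapts the relative entropy method used in percolation by Dewan and Muirhead [6]. The change of measure behind the iterated logarithm is inspired by Farrell's lower bound for sequential tests [7]. Condition (P), and the idea of deriving AND gates from it, come from the hardness proof of Schoenebeck and Tao [8]. Randomly wired bundles of majority gates go back to von Neumann [9], and amplification through layers of decreasing width to Hoory et al. [10].

The specific difficulty here is that a content-agnostic method may select *any* user, including one located after the part of the network that filters contents. Every user must therefore have a small average influence.

## 3. Notations and problem statement

### 3.1. Notations

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with $N$ users.

- Contents $q$ and profiles $p^u$ are unit vectors with non-negative coordinates, indexed by terms. Their cosine is thus their inner product.
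- Each user $u$ has an activity $Act(u)\in[0,1]$.
- The parameters $\lambda_0\in\mathbb R$, $\lambda_1,\lambda_2,\lambda_3\ge0$ and $\theta_s,\theta_w\in[0,1]$ do not depend on $N$.
- We write $g(z)=1/(1+e^{-z})$ and
$$b_u(q)=\lambda_0+\lambda_1(\langle p^u,q\rangle-\theta_s)+\lambda_2(Act(u)-\theta_w).$$

In UC, a set $S$ of initial diffusers is active at time 0. A user who becomes active at time $t$ makes one independent trial on each inactive out-neighbor $u$. The trial activates $u$ at time $t+1$ with probability $g(b_u(q)+\lambda_3n)$, where $n$ is the number of in-neighbors of $u$ active at time $t$. Active users stay active. We denote by $\sigma(S,q)$ the expected number of active users when the process stops.

### 3.2. Problem statement

Let $\mu$ be a distribution on a finite set of contents, and let $1\le\kappa\le N$. Define

$$
\mathrm{opt}(q)=\max_{|S|=\kappa}\sigma(S,q),\qquad V=E_{q\sim\mu}[\mathrm{opt}(q)],\qquad U=\max_{|S|=\kappa}E_{q\sim\mu}[\sigma(S,q)].
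$$

The *gain* is $V/U$. No content-agnostic method, randomized or not, reaches more than $U$ users on average, even if it knows the network, the model and $\mu$. Note that $\kappa\le U\le V\le N$.

Fix a constant $A\ge2$. For a real $D>0$, we say that the contents are *$D$-dimensional* if, for every $r\in(0,1]$, they can be partitioned into at most $Ar^{-D}$ cells of Euclidean diameter at most $r$. For example, contents written with $d\ge2$ terms are $(d-1)$-dimensional for a suitable $A$. Our goal is to find the largest possible gain, up to factors that depend only on $A$, $D$ and the model parameters.

## 4. Limits on the gain

### 4.1. Diffusion of similar contents

Set $\Lambda=\lambda_1e^{\lambda_1}$. Fix $S$ and two contents with $\|q-q'\|\le r$, and let $P$ and $P'$ be the laws of their diffusions. Let $Y$ be the number of users activated outside $S$, and let $\Psi(n)=P(Y\ge n)$.

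**Property 1.**

*(a) $\sigma(S,q)\le(1+\Lambda r\sqrt N)^2\,\sigma(S,q')$.*

*(b) If $2\Lambda^2r^2\le1$, then for all integers $1\le m\le n$,*
$$P'(Y\ge n)\ \ge\ \Psi(m)-e^{\Lambda^2r^2n}\sqrt{\Psi(m)(\Psi(m)-\Psi(n))}-\Lambda r\sqrt m .$$

**Proof.** Perform the trials of each time step in a fixed order, skipping those aimed at a user on whom a trial has already succeeded. A run is then a finite binary sequence with $Y$ successes.

Given the past, let $p$ and $p'$ be the success probabilities of the next trial under $P$ and $P'$. Their log-odds differ by some $\Delta$ with $|\Delta|\le\lambda_1\min(r,1)$. Using $e^\Delta+e^{-\Delta}-2\le\Delta^2e^{|\Delta|}$ and $p\le e^{\lambda_1}p'$, we get

$$
\chi^2:=\frac{(p'-p)^2}{p(1-p)}=p'(1-p')(e^\Delta+e^{-\Delta}-2)\le\Lambda^2r^2\min\Big(p',\frac{p'^2}{p}\Big).\tag{1}
$$

(a) The relative entropy of one trial is at most $\chi^2$. Under $P'$, the expected sum of the $p'$ over all trials is $E'[Y]$. The chain rule thus gives $KL(P'\|P)\le\Lambda^2r^2\sigma(S,q')$.

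Let $Z=|S|+Y\le N$. By the triangle inequality in $\ell^2$ over runs, and since $\|\sqrt P-\sqrt{P'}\|^2\le KL(P'\|P)$,

$$
\sqrt{\sigma(S,q)}=\|\sqrt{ZP}\|\le\|\sqrt{ZP'}\|+\sqrt N\,\|\sqrt P-\sqrt{P'}\|\le(1+\Lambda r\sqrt N)\sqrt{\sigma(S,q')}.
$$

(b) Let $H$ be the law that uses $q$ up to and including the $m$-th success, and $q'$ afterwards. Then $H(Y\ge m)=\Psi(m)$. As above, $KL(P'\|H)\le\Lambda^2r^2m$. By Pinsker's inequality, $P'$ and $H$ differ by at most $\Lambda r\sqrt m$ on any event.

Put $\beta=2\Lambda^2r^2\le1$, so that $1-e^{-\beta}\ge\Lambda^2r^2$. By (1),

$$
\frac{p'^2}{p}e^{-\beta}+\frac{(1-p')^2}{1-p}=1+\chi^2-(1-e^{-\beta})\frac{p'^2}{p}\le1 .
$$

Applying this to each trial after the $m$-th success shows that the likelihood ratio $\mathcal L=H/P$ satisfies $E[\mathcal L^2e^{-\beta(Y-m)}\mathbf 1_{Y\ge m}]\le\Psi(m)$ under $P$. The Cauchy–Schwarz inequality then gives

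$$H(m\le Y<n)^2\le(\Psi(m)-\Psi(n))\,e^{\beta n}\,\Psi(m),$$

and (b) follows. □

### 4.2. Upper bound

**Theorem 1.** *In UC with fixed parameters, for every network, every $\kappa$ and every distribution on $D$-dimensional contents, the gain is $O(F_D(N))$.*

**Proof.** The case $D>2$ is trivial. If $\lambda_1=0$ the gain is 1, so we assume $\Lambda>0$.

Suppose $D<2$. Partition the contents into at most $AN^{D/2}$ cells of diameter at most $N^{-1/2}$. In a given cell, take the content with the largest opt and an optimal set $S$ for it. By Property 1(a), $\mathrm{opt}(q)\le(1+\Lambda)^2\sigma(S,q)$ throughout the cell. Each cell therefore contributes at most $(1+\Lambda)^2U$ to $V$, as required.

Now suppose $D=2$. Let $N$ be large and put $\ell=\ln N$. We may assume $V\ge N/\ell^2$ and $\kappa\le\ell^2$, since otherwise the gain is at most $N/\ell^2$.

*Choice of a content.* Let $I$ be the set of integers $j$ with $N^{1/4}\le4^j\le N^{1/2}$, so that $|I|\ge\ell/6$. For $j\in I$, fix a partition into at most $A4^j$ cells of diameter at most $2^{-j}$, and let $Q_j(q)$ be the cell of $q$. Call $j$ *heavy* for $q$ if

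$$\mathrm{opt}(q)\,\mu(Q_j(q))\,4^j\ge V/(4A).$$

Consider the distribution $\nu(q)=\mu(q)\,\mathrm{opt}(q)/V$. In each cell, the contents for which $j$ is not heavy have $\nu$-mass at most $1/(4A4^j)$. Their total mass is thus at most $1/4$. By Markov's inequality, with $\nu$-probability at least $1/2$, at least half of the indices are heavy. Moreover, $\nu(\mathrm{opt}<V/4)\le1/4$. Hence some $q$ has at least $\ell/12$ heavy indices and $\mathrm{opt}(q)\ge V/4$.

Fix this $q$ and an optimal set $S$ for it, and put $\alpha=\mathrm{opt}(q)/(2N)\ge1/(8\ell^2)$. Since $\mathrm{opt}(q)\le\kappa+n+N\Psi(n)$, we have $\Psi(n)\ge\alpha$ for all $n\le N^{2/3}$.

*Choice of scales.* Set

$$L=\frac{\ln\ell}{8\Lambda^2},\qquad m_j=\lfloor4^j/\ell^6\rfloor,\qquad n_j=\lfloor L4^j\rfloor\le N^{2/3}.$$

Each integer lies in $O(\ln\ell)$ of the intervals $[m_j,n_j]$. As $\Psi$ is non-increasing,

$$\sum_{j\in I}\ln\frac{\Psi(m_j)}{\Psi(n_j)}\le O(\ln\ell)\,\ln\frac1\alpha=O(\ln^2\ell).$$

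All but $o(\ell)$ indices therefore satisfy $\Psi(m_j)-\Psi(n_j)\le\ell^{-1/2}\Psi(m_j)$. Let $I'$ be the set of heavy indices with this property. Then $|I'|\ge\ell/13$.

*Average influence of $S$.* For $j\in I'$ and $q'\in Q_j(q)$, Property 1(b) with $r=2^{-j}$ gives

$$P'(Y\ge n_j)\ge\Psi(m_j)(1-\ell^{1/8}\ell^{-1/4})-\Lambda\ell^{-3}\ge\alpha/2 .$$

Hence $\sigma(S,q')\ge\alpha L4^j/4$. A sum of distinct powers of 4 is at most twice its largest term, so every content $q'$ satisfies

$$\sigma(S,q')\ge\frac{\alpha L}{8}\sum_{j\in I'}4^j\,\mathbf 1_{q'\in Q_j(q)} .$$

Averaging over $q'\sim\mu$ and using heaviness, we obtain

$$U\ge\frac{L}{16N}\cdot\frac{\ell}{13}\cdot\frac{V}{4A}.$$

Thus $V/U=O(N/(\ell\ln\ell))$. □

## 5. Networks that reach the limits

Call a user *neutral* if her profile consists of a term that occurs in no content. With activity $a$, her bias is $b=\lambda_0-\lambda_1\theta_s+\lambda_2(a-\theta_w)$. If her first $n$ active in-neighbors become active simultaneously, they activate her with probability

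$$f(n)=1-(1-g(b+\lambda_3n))^n .$$

We use the following condition:

$$f(2)>2f(1)\quad\text{for some activity }a\in[0,1].\tag{P}$$

All the users constructed below have this activity.

**Theorem 2.** *Assume $\lambda_1>0$ and (P), and let $D>0$. For every large $N$, there are a network of $N$ users and a distribution on $D$-dimensional contents, over $O(\log N)$ terms, whose gain in UC for $\kappa=1$ is $\Omega(F_D(N))$.*

Each content will have its own entry user. The cascade issued from this user goes through increasingly precise tests of the content, and reaches a large audience if it passes all of them.

### 5.1. Gates and blocks

Our networks are layered: edges only go from one layer to the next. When the initial diffusers lie in one layer, all the activations in any layer are simultaneous. A neutral user with $n$ active in-neighbors then becomes active with probability $f(n)$. Since $f$ is non-decreasing, drawing one uniform threshold per user makes the process monotone in the initial set.

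A *gadget* of depth $k$ is a layered network of neutral users, fed by inputs in layer 0, with one output in layer $k$. The next property is proved in Appendix A.

**Property 2.** *Assume (P). For every $\eta>0$ and every large enough $k$, there is a gadget of depth $k$ with five inputs whose output is active with probability at least $1-\eta$ if three or more inputs are active, and at most $\eta$ otherwise. Each user in its first layer has one in-neighbor.*

We call this gadget a *gate*. Let $h(x)$ be the probability that its output is active when its inputs are independently active with probability $x$. The polynomial $h$ is non-decreasing on $[0,1]$, and $h(0)=0$. As $\eta\to0$, its coefficients tend to those of $10x^3-15x^4+6x^5$, whose derivative is $30x^2(1-x)^2$. We fix $\eta$ so small that $10\eta\le\min(1/2,4^{-200D})$ and:

- $h'\le1/4$ on $[0,0.1]\cup[0.9,1]$, and $h'\ge1.7$ on $[0.4,0.6]$;
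- $h(x)\le x-0.08$ on $[0.1,0.4]$, and $h(x)\ge x+0.08$ on $[0.6,0.9]$;
- $h$ has fixed points $x^\circ\in[0.49,0.51]$ and $x^+\in[0.99,1]$.

We take $k$ large enough that $f(1)^{k-1}\le\eta$.

A *sensor* for a term is a path of $k$ edges from one input. Its last user has that term as her profile, and its other users are neutral. If the term has weight $\rho$ in the content, the sensor transmits with probability

$$\tau(\rho)=f(1)^{k-1}g(b+\lambda_1\rho+\lambda_3)\le\eta .$$

As $\lambda_1>0$, there is an $\varepsilon>0$ such that $\tau(r)-\tau(0)\ge200\varepsilon r$ for all $r\in[0,1]$.

A *block* of width $w$, a power of two, consists of $w$ *units* numbered from 0. Units are gates unless stated otherwise. The block is attached to a preceding block of width $w'\in\{w/2,w,2w\}$ by five permutations $\pi_1,\dots,\pi_5$ of $\{0,\dots,w'-1\}$: input $i$ of unit $n$ is the output of unit $\pi_i(n\bmod w')$. Sensors use only $\pi_1$. Each unit thus feeds at most ten inputs.

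A unit is *active* if its output is. The *density* of a block is its proportion of active units.

For now, the permutations are independent and uniform. Condition on all earlier blocks, the last of which has density $x$. The density $X$ of a block of gates then has mean $h(x)$. For any block,

$$\Pr(|X-E[X]|>y)\le2e^{-wy^2/400}.\tag{2}$$

Indeed, reveal the values of the permutations and then the thresholds of each unit, in at most $11w$ steps. Transposing two values affects at most four units, so the increments of the Doob martingale are at most $4/w$. Azuma's inequality [11] gives (2).

### 5.2. Contents and stages

We successively fix a small constant $c$, a large constant $M$ and a small constant $\zeta$, none of which depends on $N$. Let $J$ be the largest integer with $2^J\le\zeta F_D(N)$, and put $r_j=c\,2^{-j/D}$.

Take distinct terms $e_0$ and $e_{j,0},e_{j,1}$ for $1\le j\le J$. The distribution $\mu$ is uniform on the contents

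$$q^{\mathbf a}=\rho_0e_0+\sum_{j=1}^Jr_j\,e_{j,a_j},\qquad\mathbf a\in\{0,1\}^J,$$

where $\rho_0$ makes the norm 1. For small $c$, we have $2\sum_{i>j}r_i^2\le4^{-j/D}$ for all $j\ge0$. Contents that share their first $j$ digits are then within distance $2^{-j/D}$. Taking $j=\min(J,\lceil D\log_2(1/r)\rceil)$ shows that the contents are $D$-dimensional.

For $1\le j\le J$, define

$$L_j=\begin{cases}J+1-j&\text{if }D<2,\\ \lceil\ln J\rceil&\text{if }D=2,\\ j&\text{if }D>2.\end{cases}$$

Then $\sum_{j\le J}e^{-L_j}\le1$, and consecutive values differ by a factor of at most 2. Let $w_j$ be the power of two in $[ML_jr_j^{-2},2ML_jr_j^{-2})$. Set

$$t_j=\lceil1.5\log_2(1/r_j)\rceil,\qquad v_j=w_j2^{-t_j},\qquad v_0=v_1 .$$

Thus $v_j$ is within a factor 2 of $ML_jr_j^{-1/2}$ for $j\ge1$.

*Stage $j$* is attached to a block of width $v_{j-1}$. It consists of:

1. growing blocks of widths $2v_{j-1},4v_{j-1},\dots,w_j$;
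2. one sensing block of width $w_j$;
3. shrinking blocks of widths $w_j/2,w_j/4,\dots,v_j$;
4. $v_j$ settling blocks of width $v_j$.

The sensing block has $w_j/4$ sensors for one term and $\omega_jw_j$ gates. Its other units are empty and never active. Here $\omega_j\in[0,3/4]$ is the multiple of $1/w_j$ nearest to

$$\frac{x^\circ}{x^+}-\frac{\tau(0)+\tau(r_j)}8 .$$

This choice places the expected density just above or just below the unstable fixed point $x^\circ$, according to whether the term is present.

Stage $j$ has $s_j=O(w_j+v_j^2)=O(L_j2^{2j/D}+L_j^22^{j/D})$ users. Hence $\sum_{j\le J}2^{-j}s_j$ is $O(2^{J(2/D-1)})$ if $D<2$, $O(J\ln J)$ if $D=2$, and $O(1)$ if $D>2$. For small $\zeta$, it follows in all three cases that

$$\sum_{j\le J}2^{J+1-j}s_j\le N/3\quad\text{and}\quad2^J\le N/3.\tag{3}$$

A last stage $J+1$, the audience, consists of growing blocks of widths $2v_J,4v_J,\dots,W$. We take $W$ as large as possible subject to $s_{J+1}\le N/3$. Since $v_J^2\le s_J\le N$, we have $W=\Theta(N)$. Put $L_{J+1}=1$ and $\varphi=2^{-J}N\ge1$. Then

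$$\sum_{j\le J+1}2^{-j}s_j\le\varphi.\tag{4}$$

Every width $w$ in stage $j\le J+1$ is shared by at most $2w$ blocks of that stage, and satisfies

$$w\ge\tfrac14ML_j\,2^{(j-1)/(2D)}.\tag{5}$$

The following property, proved in Appendix B, shows that a stage tests for the presence of its term.

**Property 3.** *Let $c$ be small enough and $M$ large enough. Conditionally on everything before stage $j$, each statement below holds with probability at least $1-e^{-L_j}/100$ over the permutations and thresholds of the stage.*

*(a) If the incoming density is at least 0.9, and either the sensed term has weight $r_j$ or $j=J+1$, then the last block has density at least 0.9.*

*(b) If $j\le J$ and the sensed term has weight 0, then the last block has density 0, whatever the incoming density.*

### 5.3. Proof of Theorem 2

*The network.* For $j\le J$, take one copy of stage $j$ for each suffix $(a_j,\dots,a_J)$, with sensors for the term $e_{j,a_j}$. Take one copy of stage $J+1$, indexed by the empty suffix. All the copies of a stage use the same permutations.

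The copy of stage $j+1$ indexed by $(a_{j+1},\dots,a_J)$ is attached in the same way to both copies of stage $j$ that extend this suffix. The copy of stage 1 indexed by $\mathbf a$ has an entry user $u_{\mathbf a}$, who serves as all of its inputs. By (3), there are at most $N$ users, and we add isolated users to obtain exactly $N$.

From a single user, only one chain of copies is reachable, and the other copies have no effect. Along the chain of $\mathbf a$, a content $q^{\mathbf a'}$ gives the term sensed in stage $j$ weight $r_j$ if $a_j=a'_j$, and weight 0 otherwise. Under $\mu$, these events are independent with probability $1/2$ each. All chains therefore behave identically, and it suffices to study one.

We show that each of the next three statements holds with probability at least $3/4$ over the permutations.

*(i) Every content has an influential entry user: $\sigma(\{u_{\mathbf a}\},q^{\mathbf a})\ge0.45W$.*

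By Property 3(a), the last block of the audience has density below 0.9 with probability at most $0.02$. By Markov's inequality, the conditional probability of this failure given the permutations exceeds $1/2$ with probability at most $0.04$.

*(ii) $R_j\le12\cdot4^j\varphi$ for all $j$.* Here $R_j$ is the expected number of active users in stages $j,\dots,J+1$, given the permutations, when the content is random and all the inputs of stage $j$ are active. We set $R_j=0$ for $j>J+1$.

By Property 3(b), stage $i\le J$ transmits something with conditional probability at most $(1+e^{-L_i})/2$. With (4), this gives

$$E[R_j]\le\sum_{l\ge j}s_l\prod_{i=j}^{l-1}\frac{1+e^{-L_i}}2\le3\cdot2^j\varphi .$$

Thus $E[\sum_j4^{-j}R_j]\le3\varphi$, and Markov's inequality applies.

*(iii) In every cone, at most four units have two or more inputs in the cone.* The *cone* of a unit of stage $j$ consists of this unit and of the units it can reach in the next $d=\lfloor(j-1)/(200D)\rfloor$ blocks.

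For an upper bound, we may treat every unit as having five inputs. Let the starting unit lie in a block of width $w$. By (5), $d\le(\log_2w)/100$. Explore the cone block by block, revealing $\pi_i^{-1}(y)$ for each $i$ and each unit $y$ found at distance less than $d$. At most $10^d$ values are revealed, and each is uniform over at least $2^{-d}w-10^d\ge2^{-d-1}w$ possibilities.

A unit with two inputs in the cone requires a value to be repeated within a block, and each repetition accounts for at most two units. Three or more repetitions occur with probability at most

$$10^{3d}\Big(\frac{2^{d+1}10^d}{w}\Big)^3=8\Big(\frac{200^d}{w}\Big)^3\le8w^{-2.7}.$$

A stage has at most $2w^2$ units in blocks of width $w$. Summing $16w^{-0.7}$ over the powers of two allowed by (5), and then over the stages, gives $O(M^{-0.7})$. This is at most $1/4$ for large $M$.

*No user is influential on average.* Fix permutations that satisfy (i), (ii) and (iii). By (i), $V=\Omega(N)$. By (ii), an entry user has average influence $1+R_1=O(\varphi)$.

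Now let the initial diffuser belong to a unit of stage $j$. By monotonicity, we may assume that this unit becomes active. A unit at distance $t\le d$ can only be active at the end of a path of active units, and there are at most $10^t$ possible paths. By (iii), all but at most four units of such a path have exactly one input in the cone. Each of these is active with conditional probability at most $\eta$.

For every content, the expected number of active units at distance $t\le d$ is therefore at most $\eta^{-4}(10\eta)^t$. Units have bounded size and feed at most ten others, so the cone contains $O(1)$ active users in expectation. By the choice of $\eta$, the cascade leaves the cone with probability at most $\eta^{-4}(10\eta)^d=O(4^{-j})$, again for every content.

The cone lies within stages $j$ and $j+1$, because $t_{j+1}\ge d$ when $j<J$. Leaving it is thus independent of the thresholds in later stages. By monotonicity, (4) and (ii), the average influence is at most

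$$O(1)+O(4^{-j})\,(s_j+s_{j+1}+R_{j+2})=O(\varphi),$$

with the convention $s_{J+2}=0$. Hence $U=O(\varphi)$, and the gain is $\Omega(N/\varphi)=\Omega(2^J)=\Omega(F_D(N))$. □

### 5.4. Illustration

A sufficient condition for (P) is

$$e^{b+\lambda_3}+e^{-\lambda_3}\le1 .$$

Indeed, with $y=e^{b+\lambda_3}<1$, it gives $g(b+2\lambda_3)\ge y$. Then $f(2)\ge2y-y^2>2y/(1+y)=2f(1)$.

Taking $a=\theta_w$ gives $b\le\lambda_0$. Table 1 thus shows that Theorem 2 applies to both UC parameter vectors reported in [1, Tables 5 and 6].

**Table 1.** The conditions of Theorem 2 for the learned UC parameters.

| Dataset | $\lambda_0$ | $\lambda_1$ | $\lambda_3$ | $e^{\lambda_0+\lambda_3}+e^{-\lambda_3}$ |
|---|---|---|---|---|
| Dense ICWSM | −3.13 | 7.06 | 1.94 | 0.45 |
| Dense MemeTracker | −2.22 | 6.21 | 1.39 | 0.69 |

## 6. Comparison with other models

The models RUC and DRUC of [1] propagate probabilities deterministically. A user's probability of diffusing at a given step is the logistic function above, evaluated at her expected (and, in DRUC, discounted) social pressure. It is zero when this pressure is zero. Influence is the sum of the probabilities of having diffused by a horizon $T$.

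Let $p_0=g(\lambda_0-\lambda_1\theta_s-\lambda_2\theta_w)$.

**Property 4.** *In RUC and DRUC, the gain is at most $1/p_0$ for every horizon.*

**Proof.** By induction on $t\ge1$, a user at distance $t$ from $S$ has probability zero of diffusing before time $t$, and at least $p_0$ at time $t$. Let $n(S)$ be the number of users within distance $T$ of $S$. The influence of $S$ then lies between $p_0n(S)$ and $n(S)$ for every content. □

In [1], RUC is shown not to be equivalent to a bond percolation, that is, to reachability in a random subgraph with an arbitrary joint law on the edges. Under the assumptions of Theorem 2 with $D>2$, the gain gives a quantitative separation for UC.

**Property 5.** *Suppose that each content diffuses by a bond percolation on $\mathcal G$, whose law may depend on the content, and that every edge is open with probability at least a constant $p>0$. Then the gain is $O(N\ln\ln N/\ln N)$.*

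**Proof.** We may assume $U\le\ln N$ and $V\ge N^{2/3}$. Then $\kappa\le\ln N$, and all out-degrees are at most $U/p$. Let $t=\lfloor\ln N/(3\ln\ln N)\rfloor$. For large $N$, at most $\kappa(1+U/p)^t=N^{1/3+o(1)}\le V/2$ users lie within distance $t$ of a set $S$ of size $\kappa$.

Any other user reached from $S$ ends a simple open path with more than $t$ edges, and so is reached from at least $t$ individual users. Hence $\sum_u\sigma(\{u\},q)\ge t(\mathrm{opt}(q)-V/2)$. Averaging over $q$ gives $NU\ge tV/2$. □

When $\lambda_3=0$, UC is an IC model and Property 5 applies with $p=p_0$. Some assumption on social pressure is therefore necessary in Theorem 2.

## 7. Conclusion

We have measured how far knowledge of the content can improve the choice of initial diffusers in the user-centered models with fixed parameters:

1. In UC, with $\lambda_1>0$ and (P), the worst-case gain has order $N^{D/2}$ below dimension two, $N/(\log N\log\log N)$ in dimension two, and $N$ above it.
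2. The upper bounds require neither assumption and hold for any number of initial diffusers.
3. A gain of order $N$ is impossible in RUC, in DRUC, and in bond percolation with edge probabilities bounded away from zero.

These are worst-case statements and do not estimate the gain on real blog networks. The exact order remains open when (P) fails, when a larger number of initial diffusers is prescribed, and when the vocabulary has bounded size.

## Appendix A. Construction of the gates

We prove Property 2 by building OR and AND gadgets, following the approach of [8].

*OR gadgets and wires.* Place one or more layers of $m$ users between the inputs and the output, and join consecutive layers completely. We have $f(n)\ge f(1)>0$ for $n\ge1$, and $f(n)\to1$. At any fixed depth of at least 2, this gadget thus computes OR with an error that vanishes as $m\to\infty$. With one input, we call it a *repeater*.

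A path of $n$ edges transmits with probability $f(1)^n$. Feeding $m$ parallel paths into an OR gadget gives a *wire* whose transmission probability is arbitrarily close to $1-(1-f(1)^n)^m$. These values are dense in $[0,1]$.

*Amplifiers.* Let

$$\psi(z)=E[f(\mathrm{Poisson}(z))]=f(1)z+\Big(\frac{f(2)}2-f(1)\Big)z^2+O(z^3).$$

By (P), we can choose $z>0$ and $x_1$ with $f(1)z<x_1<\psi(z)<f(2)$. An *amplifier* connects $m$ inputs to one user through separate copies of a wire of transmission probability $t$. On independent inputs of probability $x$, its response is the non-decreasing function $\xi(x)=E[f(\mathrm{Bin}(m,tx))]$.

Take $m$ large and $mt$ close to $z/x_1$. Then $\xi'(0)=mtf(1)<1$, and $\xi(x_1)>x_1$ by Poisson approximation. Hence $\xi$ has a smallest positive fixed point $x^*<x_1$, and $\xi(x)<x$ on $(0,x^*)$.

*AND gadgets.* Since $x^*<f(2)$ and $f(1)<f(2)$, there is a wire whose transmission probability $t'$ satisfies $t'f(1)<x^*<t'f(2)$. Place this wire after a user fed by two inputs. Put independent copies of this structure, sharing only the two inputs, at the leaves of a complete tree of amplifiers.

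As the height of the tree grows, the response to one active input tends to 0, while the response to two stays at least $x^*$. Take the OR of $n$ such trees, choosing first $n$ and then the height large. This computes AND with arbitrarily small error.

*Majority.* The majority of five inputs is the OR of ten conjunctions of three inputs, each of which can be written $(y_1\wedge y_2)\wedge(y_2\wedge y_3)$. This formula is layered and has bounded size, so its error can be made smaller than $\eta/2$. A sufficiently reliable repeater in front of each input gives any large enough depth, and ensures that each first-layer user has one in-neighbor. □

## Appendix B. Analysis of one stage

We prove Property 3. Write $r=r_j$.

*Tolerances.* For $j\le J$, give a growing, sensing or shrinking block of width $w_j2^{-i}$ the tolerance $\min(\varepsilon r\,1.5^i,0.01)$. There are at most two such blocks for each $i$. Give settling blocks and audience blocks the tolerance $0.01$.

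By (2) and (5), the probability that some density deviates from its conditional mean by more than its tolerance is at most

$$4\sum_{i\ge0}\exp\Big(-\frac{\varepsilon^2ML_j(9/8)^i}{400}\Big)+\sum_w4w\exp\Big(-\frac{w}{4\cdot10^6}\Big),$$

where $w$ ranges over the powers of two that are at least $ML_j/4$. For large $M$, this is at most $e^{-L_j}/200$, uniformly in $L_j\ge1$. We now follow the densities when no such deviation occurs.

*Growing blocks.* In case (a), the density stays at least 0.9 because $h(0.9)\ge0.98$. This settles stage $J+1$.

For $j\le J$, each block divides $|X-x^+|$ by at least 4 and adds at most its tolerance. In case (b), the same holds for $\max(X-x^+,0)$. The number $n$ of growing blocks satisfies $2^n=w_j/v_{j-1}\ge r^{-3/2}/4$. For small $c$, the final deviation is therefore at most

$$16r^3+\varepsilon r\sum_{i\ge0}(3/8)^i\le3\varepsilon r .$$

*Sensing block.* For an incoming density $x$, the mean is $\omega_jh(x)+\tau(\rho)x/4$. This is non-decreasing in $x$, with slope at most 1 on $[0.9,1]$. At $x=x^+$ it equals

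$$x^\circ\pm x^+\,\frac{\tau(r)-\tau(0)}8,$$

up to an error of at most $1/w_j\le\varepsilon r$. The sign is $+$ in case (a) and $-$ in case (b), and the second term is at least $20\varepsilon r$. After accounting for this error, the incoming deviation and the tolerance, the density is at least $x^\circ+15\varepsilon r$ in case (a), and at most $x^\circ-15\varepsilon r$ in case (b).

*Shrinking blocks.* In case (a), we claim that the density after $i$ shrinking blocks is at least $\min(0.6,\ x^\circ+15\varepsilon r\,1.6^i)$. A density of at least 0.6 is followed by one of at least 0.67. Otherwise we use $h'\ge1.7$, and the next density exceeds $x^\circ$ by at least

$$1.7\cdot15\varepsilon r\,1.6^i-\varepsilon r\,1.5^{i+1}\ge15\varepsilon r\,1.6^{i+1}.$$

This proves the claim. Since $1.6^{t_j}\ge r^{-1.01}$, we have $15\varepsilon r\,1.6^{t_j}\ge1$ for small $c$. The last shrinking block thus has density at least 0.6. Symmetrically, in case (b) it has density at most 0.4.

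*Settling blocks.* In case (a), each block increases the density by at least 0.07 until it reaches 0.9, and it never falls below 0.9 afterwards. Five blocks suffice, which proves (a).

In case (b), the density is likewise at most 0.1 from the fifth settling block onward. It remains to bound the probability that this happens and yet the last block is not extinct. This step does not condition on the tolerances.

Let $X_t$ be the density of the $t$-th settling block, and let $I_t$ indicate that $X_5,\dots,X_t\le0.1$. Since $h(x)\le x/4$ on $[0,0.1]$, we have $E[X_{t+1}I_{t+1}]\le E[X_tI_t]/4$ for $t\ge5$. A non-zero density is at least $1/v_j$, so

$$\Pr(I_{v_j}=1,\ X_{v_j}>0)\le v_j4^{5-v_j}\le e^{-L_j}/200$$

for large $M$, by (5). Adding the two failure probabilities proves (b). □

## References

[1] C. Lagnier, E. Gaussier, F. Kawala, User-centered probabilistic models for content diffusion in the blogosphere, Online Soc. Netw. Media 5 (2018) 61–75.

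[2] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: Proceedings of KDD, 2003, pp. 137–146.

[3] N. Barbieri, F. Bonchi, G. Manco, Topic-aware social influence propagation models, in: Proceedings of ICDM, 2012.

[4] W. Chen, T. Lin, Z. Tan, M. Zhao, X. Zhou, Robust influence maximization, in: Proceedings of KDD, 2016. arXiv:1601.06551.

[5] D. Kalimeris, G. Kaplun, Y. Singer, Robust influence maximization for hyperparametric models, in: Proceedings of ICML, 2019. arXiv:1903.03746.

[6] V. Dewan, S. Muirhead, Upper bounds on the one-arm exponent for dependent percolation models. arXiv:2102.12123.

[7] R.H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, Ann. Math. Statist. 35 (1964) 36–72.

[8] G. Schoenebeck, B. Tao, Beyond worst-case (in)approximability of nonsubmodular influence maximization, ACM Trans. Comput. Theory 11 (2019). arXiv:1710.02827.

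[9] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956, pp. 43–98.

[10] S. Hoory, A. Magen, T. Pitassi, Monotone circuits for the majority function, in: Proceedings of APPROX-RANDOM, 2006.

[11] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.
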